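# Convexification of Stochastic Dominance in Portfolio Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the second order dominance set is still the closed convex hull of the first order dominance set, for every benchmark, if outcomes and benchmarks are confined to the span of the constants and $d$ random returns. For returns with finitely many values we find all cases. Up to an affine map, there are two possibilities when $d\ge2$. In the first, the distribution has the symmetries of a regular polygon, simplex, cross-polytope, icosahedron or 600-cell, charges its vertices, and puts any remaining mass in an explicit core. In the second, it is uniform on the vertices and the centroid of a simplex. For bounded returns with a density, supported on the closure of a connected open set, the equality characterizes elliptical distributions. We extend this to unbounded returns with finite variance under a tail condition, which cannot be dropped.

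**Keywords:** Stochastic Dominance, Convexity, Regular Polytopes, Elliptical Distributions.

## 1 Dominance Relations in a Subspace

For integrable random variables, $X\succeq_{(1)}Y$ means that $\mathbb P[X\le\eta]\le\mathbb P[Y\le\eta]$ for all $\eta$, and $X\succeq_{(2)}Y$ means that $\mathbb E(\eta-X)_+\le\mathbb E(\eta-Y)_+$ for all $\eta$. Put $A_{(k)}(Y)=\{X\in\mathcal L_1:X\succeq_{(k)}Y\}$. Dentcheva and Ruszczyński [4] proved that $A_{(2)}(Y)=\overline{\operatorname{conv}}\,A_{(1)}(Y)$ on nonatomic spaces and on finite spaces with equal probabilities. Ryff [13] had studied the related orbits under doubly stochastic operators.

In these results every random variable is available. An investor has only the portfolios of a few assets, which form a subspace $L$. The second order constraint is still a convex relaxation of the first order one (see [9]), but convex hulls do not commute with intersections. We say that $L$ has the *convexification property* if
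$$
\overline{\operatorname{conv}}\,\big(A_{(1)}(Y)\cap L\big)=A_{(2)}(Y)\cap L\qquad\text{for all }Y\in L .
$$
Equivalently, for every benchmark in $L$ and every linear price functional, the infimal cost of dominating the benchmark is the same in both orders. Which finite-dimensional spaces containing the constants have this property?

We answer this question for all finitely supported distributions (Theorem 1), and for densities with connected support under a tail condition (Theorem 2). Distributions outside these two classes are not classified here.

The cost interpretation goes back to Dybvig [5], for complete markets with equally likely states. Jouini and Kallal [8] and Bernard and Sturm [1] treat incomplete markets. In [1] the hull is formed among all claims, whereas we form it inside $L$. Elliptical laws are classical in mean–variance theory [2, 11], and the easy half of Theorem 2 rests on the same property of them. Step 1 of Theorem 1 is a form of reflection group majorization [7, 14]. In that theory the group is given, while here it must be derived from the dominance relations. We know of no earlier classification of subspaces with the convexification property.

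Throughout, $R$ is an integrable random vector in $\mathbb R^d$ with mean zero. Its distribution $\mu$ is not concentrated on a hyperplane, and
$$
L=\{c+\langle x,R\rangle: c\in\mathbb R,\ x\in\mathbb R^d\}.
$$
We identify $L$ with the affine functions on $(\mathbb R^d,\mu)$, so that $\mathbb EX=X(0)$. Invertible linear transformations of $R$ do not change $L$.

## 2 Sets of Dominating Portfolios

It is convenient to work with losses, so we put $B_k(Y)=-\big(A_{(k)}(-Y)\cap L\big)$. Let $q_X$ be the nonincreasing right-continuous quantile function of $X$, and let $H_X(p)=\int_0^pq_X$. Then (see [10])
$$
B_1(Y)=\{X\in L:q_X\le q_Y\},\qquad B_2(Y)=\{X\in L:H_X\le H_Y\}.
$$
Both sets are closed, and $B_2(Y)$ is convex and contains $B_1(Y)$ [4]. The set $B_2(Y)$ contains no line, because $\mathbb EX_+\le\mathbb EY_+$ on it.

We call $S$ a *top set* of $X$ if $X(z)\ge X(z')$ for almost all $z\in S$ and $z'\notin S$. We always have
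$$
\int_SX\,d\mu\le H_X(\mu(S)),\tag{1}
$$
with equality exactly for top sets. On a top set, $X$ has the distribution of $q_X$ on $(0,\mu(S))$.

**Lemma 1** *Assume that $L$ has the convexification property, and let $X$ be an extreme point of $B_2(Y)$. Then $X\in B_1(Y)$. If moreover $\int_SX\,d\mu=H_Y(\mu(S))$, then $S$ is a top set of $X$ and $q_X=q_Y$ on $(0,\mu(S))$.*

**Proof.** Suppose first that $X$ is exposed by a linear functional. This functional has the same supremum on $B_1(Y)$ as on $B_2(Y)$. Its upper level sets in $B_2(Y)$ are bounded, since the set of maximizers is. Hence a maximizing sequence in $B_1(Y)$ converges to $X$. Every extreme point is a limit of exposed points [12, Theorem 18.6], which proves the first claim.

For the second claim, (1) gives $H_Y(\mu(S))\le H_X(\mu(S))$. Together with $q_X\le q_Y$, this forces both equalities. $\square$

The next lemma covers elliptical laws, and also the isotropic laws of [6] that have a finite mean.

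**Lemma 2** *Assume that $\langle x,R\rangle$ is distributed as $\|x\|\,\xi$ for all $x$, for some norm and some random variable $\xi$. Then $B_2(Y)=\operatorname{conv}B_1(Y)$ for all $Y\in L$.*

**Proof.** Let $Y=c_0+\langle y,\cdot\rangle$ and $X=c+\langle x,\cdot\rangle\in B_2(Y)$. Then $c\le c_0$. If $\|x\|\le\|y\|$, then $x$ is a convex combination of two vectors $x'$ of norm $\|y\|$, and for each of them $c+\langle x',\cdot\rangle\in B_1(Y)$.

If $\|x\|>\|y\|$, divide $H_X(p)\le H_Y(p)$ by $p$ and let $p\downarrow0$. We get $c+(\|x\|-\|y\|)\operatorname{ess\,sup}\xi\le c_0$, so $X\in B_1(Y)$. $\square$

## 3 Convexification for Discrete Distributions

Let $d\ge2$, and let $Q$ be a regular polytope whose facets are simplices and whose vertices are unit vectors. Regularity means that its group $W$ of orthogonal symmetries is transitive on the *ordered facets* $(v_1,\dots,v_d)$. Let $\kappa$ be the inner product of neighboring vertices. We use three standard facts [3].

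- Distinct vertices have inner product at most $\kappa$.
- Any two neighbors are exchanged by a reflection in $W$.
- The stabilizer of a vertex $v$ is transitive on the neighbors of $v$, and their centroid is $\kappa v$.

Define the *core* of $Q$ as
$$
\{z:\langle z,v\rangle\le\kappa\text{ for every vertex }v\}.
$$
The complete list of these polytopes [3] is as follows.

| $Q$ | $d$ | $\kappa$ | core |
|---|---|---|---|
| simplex | $\ge2$ | $-1/d$ | empty |
| cross-polytope | $\ge2$ | $0$ | $\{0\}$ |
| $m$-gon, $m\ge5$ | $2$ | $\cos(2\pi/m)$ | an $m$-gon |
| icosahedron | $3$ | $1/\sqrt5$ | a dodecahedron |
| 600-cell | $4$ | $(1+\sqrt5)/4$ | a 120-cell |

**Theorem 1** *Assume that $\mu$ has finite support. For $d=1$, the space $L$ has the convexification property if and only if $\mu$ is symmetric. For $d\ge2$, it has the property if and only if one of the following holds after an invertible linear transformation:*

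*(a) for some $Q$ in the table, $\mu$ is $W$-invariant, the vertices have positive mass, and all remaining mass lies in the core;*

*(b) $\mu$ is uniform on the $d+1$ vertices and the centroid of a simplex.*

*In all these cases the closure in the definition of the property is superfluous.*

**Proof.** For $d=1$, sufficiency follows from Lemma 2. Steps 1 and 2 prove it for $d\ge2$, and Steps 3–7 prove necessity.

*Step 1: (a) is sufficient.* Let $w$ be the mass of a vertex. For an ordered facet put $b_k=(v_1+\dots+v_k)/k$. The simplices $\operatorname{conv}\{0,b_1,\dots,b_d\}$ cover $Q$. Hence, given $Y=c_0+\langle y,\cdot\rangle$, we can choose an ordered facet with $y=\sum_jc_jv_j$ and $c_1\ge\dots\ge c_d\ge0$. For every support point $a$ other than $v_1,\dots,v_d$,
$$
\langle y,v_j\rangle=(1-\kappa)c_j+\kappa\sum_{i=1}^dc_i\ \ge\ \kappa\sum_{i=1}^dc_i\ \ge\ \langle y,a\rangle .
$$
Since $y$ was arbitrary, the support lies in $Q$. Moreover, $H_Y(kw)=kw\,Y(b_k)$ for $k\le d$.

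Let $X\in B_2(Y)$, and let $(v_1',\dots,v_d')$ be any ordered facet, with partial averages $b_k'$. By (1), $X(b_k')\le Y(b_k)$, and also $X(0)\le Y(0)$. Thus $X\le Y\circ g$ on $\operatorname{conv}\{0,b_1',\dots,b_d'\}$, where $g\in W$ maps $v_j'$ to $v_j$.

It follows that $X\le\max_{g\in W}Y\circ g$ on $Q$. By the minimax theorem, $X\le\sum_g\alpha_g\,Y\circ g$ on $Q$ for some probability vector $\alpha$. As in [4], we add the nonpositive difference of the two sides to each $Y\circ g$. This expresses $X$ as a convex combination of elements of $B_1(Y)$.

*Step 2: (b) is sufficient.* Record a random variable by its values $x=(x_0,\dots,x_{d+1})$, where $x_0$ is the value at the centroid. Then $L$ is the hyperplane $x_0=\bar x$, where $\bar x$ is the mean of all coordinates. Let $y$ represent $Y$, and let $\Pi$ be the convex hull of the permutations of $y$. By the proof of [4, Theorem 1], $B_2(Y)=\widehat B\cap L$ with $\widehat B=\Pi-\mathbb R_+^{d+2}$.

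An extreme point of $B_2(Y)$ is a vertex of $\widehat B$ or lies on an edge of $\widehat B$. The points of unbounded edges, like the vertices, are bounded above by a permutation of $y$. A bounded edge joins two permutations of $y$ that differ by exchanging two consecutive values.

On a bounded edge $\bar x=\bar y=y_0$, which is itself one of the values of $y$. Hence $x_0-\bar x$ cannot have strictly opposite signs at the two ends. If it vanishes inside the edge, then the whole edge lies in $L$, and the points inside it are not extreme.

So all extreme points of $B_2(Y)$ belong to $B_1(Y)$. The recession directions of $B_2(Y)$ are nonpositive functions, and therefore $B_2(Y)=\operatorname{conv}B_1(Y)$.

*Step 3: the facets.* From now on, assume the convexification property. Let $K$ be the support of $\mu$, whose points we call atoms, and let $Q=\operatorname{conv}K$. We make the covariance matrix of $\mu$ a multiple of the identity.

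Since $H_X$ is piecewise linear and $H_Y$ is concave, $B_2(Y)$ is the polyhedron
$$
\Big\{X\in L:\ \int_SX\,d\mu\le H_Y(\mu(S))\ \text{ for all }S\subseteq K\Big\}.\tag{2}
$$
For a proper face $F$ of $Q$, fix $U_F\in L$ that vanishes on $F$ and is negative on $Q\setminus F$. For large $t$, the function $H_Y(\mu(F))/\mu(F)+tU_F$ satisfies (2), with equality for $S=F\cap K$. The face of $B_2(Y)$ defined by this equality is thus nonempty, and has an extreme point. Lemma 1 gives:

$(\ast)$ *For every $Y\in L$, some affine function has on $F$ the distribution of $q_Y$ on $(0,\mu(F))$.*

Take $F$ to be a vertex $v$, and let $Y$ be maximized only at a vertex $v'$. Then $(\ast)$ gives $\mu(\{v'\})\ge\mu(\{v\})$. Hence all vertices have the same mass $w$.

Suppose that a facet $F$ contains more than $d$ atoms. Then some vertex $u$ of $F$ is in the affine hull of the other atoms of $F$. Indeed, either the vertices of $F$ are affinely dependent, or some other atom of $F$ is a convex combination of them.

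Take an affine function minimized on $F$ only at $u$. Add a multiple of $U_F$ so that its maximum on $K\setminus F$ lies strictly between its value at $u$ and its other values on $F\cap K$. After a perturbation, we obtain an open set of functions $Y$ whose highest atoms are those of $F\setminus\{u\}$, followed by one fixed atom outside $F$.

For these $Y$, the values of $q_Y$ on $(0,\mu(F))$ include $Y(a_0),\dots,Y(a_d)$, for fixed affinely independent atoms $a_i$. By $(\ast)$, these numbers are the values of an affine function at $d+1$ atoms of $F$. They therefore satisfy one of finitely many nontrivial linear equations. This is impossible on an open set.

Consequently, every facet is a simplex, and every atom that is not a vertex is interior to $Q$.

*Step 4: regularity.* Let $F=(v_1,\dots,v_d)$ and $F'=(v_1',\dots,v_d')$ be ordered facets. Consider the nonempty open set of $Y$ with
$$
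Y(v_1)>\dots>Y(v_d)>\max_{K\setminus F}Y .
$$
The equations $X(v_j')=Y(v_j)$ define a face of $B_2(Y)$, since they say that (2) is tight for the sets $\{v_1',\dots,v_k'\}$. This face is a half-line with direction $U_{F'}$. Let $X$ be its endpoint.

At $X$, a constraint with $S\not\subseteq F'$ is tight. By Lemma 1, $X\in B_1(Y)$, and both $F'\cap K$ and $S$ are top sets of $X$. Hence $S$ strictly contains $F'\cap K$. So $q_X$ and $q_Y$ agree beyond the level $dw$, which gives
$$
\max_{K\setminus F'}X=\max_{K\setminus F}Y .
$$
Repeat the construction with the benchmark $X$ and the facet $F$. We obtain $Y'\in B_1(X)$ that agrees with $Y$ on $F$ and has the same maximum on $K\setminus F$. Since $Y'-Y$ is a multiple of $U_F$, we have $Y'=Y$. Thus $q_X=q_Y$, and in particular $X(0)=Y(0)$.

It follows that $X=Y\circ g$, where $g$ is the linear map with $gv_j'=v_j$. The identity $\int e^{Y\circ g}d\mu=\int e^Yd\mu$ holds on an open set of $Y$, and by analyticity for all $Y$. Hence $g$ preserves $\mu$, and so it is orthogonal.

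For $d=1$ this proves that $\mu$ is symmetric. For $d\ge2$ it shows that $Q$ is, after scaling, in the table, and that $\mu$ is $W$-invariant. It remains to locate the interior atoms.

*Step 5: the edges of $B_2(Y)$ at $Y$.* Fix a strict ordering of $K$ induced by decreasing values of an affine function. Let $\mathcal O\subset L$ be the open set of functions that induce it. Let $S_1\subset\dots\subset S_n=K$ be its initial segments, and let $\gamma_k$ be the barycenter of $\mu$ on $S_k$. Then $\gamma_1=v$ is a vertex of $Q$, and $\gamma_n=0$. The polytope $\Gamma=\operatorname{conv}\{\gamma_1,\dots,\gamma_n\}$ has dimension $d$, because its affine hull contains $K$.

For $Y\in\mathcal O$, the nonempty sets $S$ for which (2) is tight at $Y$ are exactly the $S_k$. So $Y$ is a vertex of $B_2(Y)$. The directions of its edges are the *facet functions* of $\Gamma$, that is, the nonzero $V\in L$ that are nonpositive on $\Gamma$ and vanish on one of its facets.

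If such a $V$ is positive at some atom, the edge ends at an extreme point $X=Y+\lambda V$ with $\lambda>0$. By Lemma 1,
$$
V(\gamma_k)=0\ \Longrightarrow\ S_k\text{ is a top set of }X,\text{ and }X,Y\text{ have the same distribution on }S_k.\tag{3}
$$
We draw two conclusions.

**(i)** *If $\gamma_k\ne v$ is a vertex of $\Gamma$, then $S_k$ is invariant under the reflection that exchanges $v$ with one of its neighbors.*

Choose a facet function with $V(\gamma_k)=0$ and $V(v)<0$. It is positive somewhere on $S_k$, so (3) applies. Hence $X$ has the maximum value $Y(v)$ and attains it on a set of mass $w$. This set is a single vertex $u$, and $u\ne v$.

Let $\sigma\in W$ be the reflection exchanging $u$ with a neighbor $u'$. Since $S_k$ is a top set of $X$, we have $X(\gamma_k)\ge X(\sigma\gamma_k)$. Now
$$
\gamma_k-\sigma\gamma_k=2\,\frac{\langle\gamma_k,u-u'\rangle}{|u-u'|^2}\,(u-u')\qquad\text{and}\qquad X(u)>X(u'),
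$$
so $\langle\gamma_k,u\rangle\ge\langle\gamma_k,u'\rangle$. As this holds for all neighbors $u'$, the vertex $u$ maximizes $\langle\gamma_k,\cdot\rangle$ on $Q$. The same argument for $Y$ shows that $v$ does too.

The face of maximizers therefore contains a neighbor of $v$. The reflection exchanging $v$ with this neighbor fixes $\gamma_k$. It thus maps $S_k$ to a top set of $Y$ of the same mass, which must be $S_k$.

**(ii)** *Let $V$ be a facet function with $V(\gamma_k)=0$ that is not identically zero on $S=S_k$. Then $\mu|_S$ is preserved by an affine involution $\tau$ with fixed set $\{V=0\}$, and*
$$
Z\circ\tau=Z-2\,\frac{\int_SZV\,d\mu}{\int_SV^2\,d\mu}\,V\qquad\text{for all }Z\in L.\tag{4}
$$

Define $\tau z=z-2V(z)\int_SaV(a)\,\mu(da)\big/\int_SV^2d\mu$. Since $\int_SV\,d\mu=0$, formula (4) holds. It shows that $V\circ\tau=-V$ and that $\tau$ is an involution with the stated fixed set.

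The function $V$ is positive somewhere on $S$, so (3) applies and gives $\int_S(Y+\lambda V)^2d\mu=\int_SY^2d\mu$. Solving for $\lambda\ne0$, we find that $X=Y\circ\tau$. Thus $Y\circ\tau$ and $Y$ have the same distribution on $S$ for all $Y\in\mathcal O$. As in Step 4, $\tau$ preserves $\mu|_S$.

*Step 6: the case $\kappa\ge0$.* Suppose that (a) fails. Then $\langle a,v\rangle>\kappa$ for some interior atom $a$ and some vertex $v$. Put $Y_0=\langle\cdot,v\rangle$, and use in Step 5 an ordering that refines the one given by $Y_0$.

Choose a facet function with $V(v)=0$ and $V(0)<0$. Its facet has a vertex $\gamma_k\ne v$, because $d\ge2$. Put $S=S_k$. By (i), $S$ is invariant under the reflection $\sigma$ that exchanges $v$ with some neighbor $v'$. In particular $v'\in S$, so $S$ contains all atoms with $Y_0>\kappa$.

Suppose that $S$ contains every neighbor of $v$. Then $V$ is not identically zero on $S$, and (ii) gives an affine symmetry $\tau$ of $\operatorname{conv}S$ that fixes $v$. The edges of $\operatorname{conv}S$ at $v$ are those of $Q$, so $\tau$ permutes the neighbors of $v$. It then fixes both $v$ and $\kappa v$, and hence $0$. This contradicts $V(0)<0$.

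So $S$ omits a neighbor of $v$, and therefore $Y_0\ge\kappa$ on $S$. An atom $z$ with $\langle z,v\rangle>\kappa$ has $\sigma z\in S$, and so $\langle z,v'\rangle\ge\kappa$. Applying the stabilizer of $v$, we obtain
$$
z\in K,\ \langle z,v\rangle>\kappa\ \Longrightarrow\ \langle z,v''\rangle\ge\kappa\quad\text{for every neighbor }v''\text{ of }v.\tag{5}
$$
If $\kappa>0$, averaging (5) over the neighbors gives $\langle a,v\rangle\ge1$. This is impossible for an interior point.

If $\kappa=0$, write the vertices as $\pm e_i$, with $v=e_1$ and $v'=e_2$. By (5), all atoms with $Y_0>0$ lie on the segment $(0,e_1]$. In particular $a=re_1$ with $0<r<1$. The function $V$ is negative on $[0,e_1)$, so (ii) applies and $\int_SY_0V\,d\mu<0$. By (4), the function $X=Y_0\circ\tau$ satisfies $X(e_1)=1$ and $X(0)<0$.

On $S$, the function $X$ has the distribution of $Y_0$. Hence $X\ge0$ on $S$, $X(e_2)<1$, and $\mu(S\cap\{X>0\})=\mu((0,e_1])$. But for every atom $te_1$ with $t>0$ we have $te_2\in S$, so $X(te_1)>X(te_2)\ge0$. In addition $X(e_2)>0$, because $X(0)<0\le X(re_2)$. Thus $X$ is positive on a subset of $S$ of mass at least $\mu((0,e_1])+w$, a contradiction.

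*Step 7: the simplex.* We are left with the case in which $Q$ is a simplex and the set $I$ of interior atoms is nonempty. Put $N=d+1$. Keep the ordering and the function $V$ of Step 6. The ordering has the form $v_1=v$, then $I$, then $v_2,\dots,v_N$. Let $\beta_1,\dots,\beta_N$ be the barycentric coordinates.

By (i), the vertices of $\Gamma$ are among $v_1$ and the barycenters of the sets $T_j=I\cup\{v_1,\dots,v_j\}$, $2\le j\le N$. These are only $d+1$ points. So $\Gamma$ is a simplex, and $V$ vanishes on the facet opposite to $0$.

It follows that $V(v_j)=0$ for $j\notin\{2,N\}$, and that $\int_SV\,d\mu=0$ for $S=T_{N-1}$. Hence $V$ is a multiple of
$$
\beta_2-\theta\beta_N,\qquad \theta=1+Nw/\mu(I)>1 .
$$
Apply (ii) to this $S$. The involution $\tau$ fixes $v_j$ for $j\notin\{2,N\}$, and it permutes $I\cup\{v_2\}$.

Let $\sigma\in W$ be the reflection exchanging $v_2$ and $v_N$. Then $\rho=\tau\sigma$ is a mass-preserving bijection of $I\cup\{v_N\}$ onto $I\cup\{v_2\}$. Thus $I\cup\{v_2,v_N\}$ consists of a path
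$$
a_0=v_N,\quad a_1=\rho a_0,\quad\dots,\quad a_\ell=\rho a_{\ell-1}=v_2,
$$
together with cycles of $\rho$ contained in $I$.

Since $\sigma\rho\sigma=\rho^{-1}$, the union of these cycles is invariant under $\sigma$, and hence under $\tau$. If it were nonempty, its centroid would be an interior point with $\beta_2=\beta_N$ and $\beta_2=\theta\beta_N$, which is impossible. Therefore $I=\{a_1,\dots,a_{\ell-1}\}$.

Composition with $\sigma$, and composition with $\tau$, each act on the plane spanned by $\beta_2$ and $\beta_N$ with determinant $-1$. By the Cayley–Hamilton theorem for $\rho$, there is a number $t$ such that every $f$ in this plane satisfies
$$
f(a_{k+1})+f(a_{k-1})=t\,f(a_k),\qquad 0<k<\ell .
$$
The function $\beta_2+\beta_N$ equals $1$ at both ends of the path and has values in $(0,1)$ on $I$. At a minimizing index the recurrence gives $t\ge2$. Consequently the nonnegative sequence $\beta_2(a_k)$ is convex. Since $\beta_2(a_0)=0<\beta_2(a_1)$, it is strictly increasing.

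Thus $\beta_2$ is injective on $I$, and by symmetry so is every $\beta_j$. A transposition of two vertices preserves $I$ and some third coordinate, so it fixes every point of $I$. Hence $I=\{0\}$. Finally, $\rho v_N=0$ gives $\mu(\{0\})=w$, which is case (b). $\square$

The simplex in (a) is Theorem 1 of [4]. For $d\ge5$, only $d+1$, $d+2$, $2d$ or $2d+1$ distinct scenarios are possible, whereas for $d=2,3,4$ there is no bound on their number. Step 1 does not use finiteness of the support, so the mass in the core may follow any invariant distribution.

In case (a), as in [4], copies of the benchmark generate the second order set. In case (b) they need not.

**Example 1** Take case (b) with $d=2$. Let $Y$ and $X$ have the vertex values $(5,-1,-4)$ and $(5,0,-8)$. Their values at the centroid are $0$ and $-1$, so $X\in B_1(Y)$. The elements of $L$ distributed as $Y$ are obtained by permuting its vertex values. A convex combination of them that equals $5$ at the first vertex is at most $-1$ at the second. Hence no such combination bounds $X$ from above.

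## 4 Convexification for Continuous Distributions

Write $H_x$ for $H_{\langle x,\cdot\rangle}$. For $x\ne0$, this function is positive on $(0,1)$ and vanishes at $1$. We use the tail condition
$$
\lim_{p\downarrow0}\frac{H_x(p)}{H_y(p)}\ \text{ exists in }[0,\infty]\quad\text{for all }x,y\ne0.\tag{6}
$$
It holds for every bounded $R$, because then $H_x(p)/p\to\operatorname{ess\,sup}\langle x,R\rangle\in(0,\infty)$.

**Theorem 2** *Assume that $\mu$ has a density, that its support is the closure of a connected open set $G$, and that (6) holds. Then $L$ has the convexification property if and only if $\langle x,R\rangle$ is distributed as $\|x\|\,\xi$ for all $x$, for some norm and some random variable $\xi$. If $R$ has finite second moments, this means that $\mu$ is elliptical, that is, a linear image of a rotation invariant distribution.*

**Proof.** Sufficiency is Lemma 2. Assume the convexification property, and suppose that some ratio $H_x/H_y$ is not constant. After exchanging $x$ and $y$ if necessary and rescaling, the limit in (6) is less than $1$, while the ratio exceeds $1$ somewhere. The function $(H_x(p)-H_y(p))/p$ is then negative near $0$ and zero at $1$. It attains a maximum $c>0$ at some $p\in(0,1)$.

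Put $Y=\langle y,\cdot\rangle$ and $X=\langle x,\cdot\rangle-c$, and choose $S=\{X>t\}$ of mass $p$. Then $X$ belongs to the face
$$
\mathcal F=\Big\{Z\in B_2(Y):\int_SZ\,d\mu=H_Y(p)\Big\}
$$
of $B_2(Y)$. By (1), $S$ is a top set of every $Z\in\mathcal F$. Hence, for some $t'$, we have $Z\ge t'$ on $G\cap\{X>t\}$ and $Z\le t'$ on $G\cap\{X<t\}$.

Both sets are nonempty, so the hyperplane $\{X=t\}$ meets the connected set $G$. Thus $Z=t'$ on a relatively open part of this hyperplane. It follows that $Z=\alpha X+\beta$ with $\alpha\ge0$.

The equation defining $\mathcal F$ determines $\beta$ from $\alpha$, and the inequality $\mathbb EZ_+\le\mathbb EY_+$ bounds $\alpha$. So $\mathcal F$ is a compact segment. By Lemma 1, its endpoints satisfy $\alpha q_X+\beta=q_Y$ on $(0,p)$. As $q_X$ is not constant there, the endpoints coincide. Therefore $\mathcal F=\{X\}$ and $H_X=H_Y$ on $(0,p)$. This is a contradiction, because $H_X<H_x<H_y$ near $0$.

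All the ratios are thus constant, and the assertion holds with $\|x\|=\mathbb E|\langle x,R\rangle|$. If the second moments are finite, normalize the covariance matrix to the identity. All unit vectors then give the same distribution of $\langle x,R\rangle$, and $\mu$ is rotation invariant by the Cramér–Wold theorem. Conversely, every elliptical law has projections of the stated form. $\square$

Condition (6) cannot be removed, even for smooth positive densities with all moments finite.

**Example 2** Let $d\ge2$. Let $(z_j)$ be a sequence in which each element of a countable dense subset of the unit sphere occurs infinitely often. Put $M_j=j!$ and
$$
R=\zeta+\varepsilon M_Jz_J .
$$
Here $\zeta$ is standard normal, $\varepsilon$ is a symmetric sign, $\mathbb P[J=j]=\pi_j$ is proportional to $e^{-M_j}$, and the three are independent.

Let $Y=c_0+\langle y,\cdot\rangle$ and $X=c+\langle x,\cdot\rangle$, with $x$ outside the segment $[-y,y]$. There are $z$ in the dense set and $\theta>0$ with $\langle x,z\rangle>\theta>|\langle y,z\rangle|$. For some $\delta>0$ and all large $j$ with $z_j=z$,
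$$
\mathbb E(X-\theta M_j)_+\ge\delta\pi_jM_j,
$$
$$
\mathbb E(Y-\theta M_j)_+=O\big(e^{-\delta M_j^2}\big)+O\Big(\sum_{i>j}\pi_iM_i\Big)=o(\pi_jM_j).
$$
The two error terms come from the events $J\le j$ and $J>j$. Hence $X\notin B_2(Y)$.

Every element of $B_2(Y)$ therefore has $x\in[-y,y]$ and $c\le c_0$. It lies in $\operatorname{conv}B_1(Y)$, because $R$ is symmetric. So $L$ has the convexification property. Yet $\mu$ is not elliptical, since for an elliptical law and $y\ne0$ the set $B_2(Y)$ has nonempty interior.
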